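# Linear Differential-Algebraic Equations of Higher Index with Wiener-Class Inputs Can Hold Non-Computable Values on Computable Constant-Ratio Cantor Sets Exactly in the Pisot Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Boche, Pohl, Poor, and Fitzek showed that a linear differential-algebraic equation of index $m\ge2$, with a regular pair of computable constant coefficient matrices, can have a unique solution that is non-computable at a computable time. Their input is computable, and its $(m-1)$-th derivative is absolutely continuous, lies in the Wiener algebra, and is computable in the Dirichlet norm. We determine how far this single time can be enlarged to a set. For each non-empty combination of the three conditions, we characterize the effectively closed sets of interior times on which a component of the solution can equal an arbitrary weakly computable constant plus a computable function. With absolute continuity, these are the finite sets. With the Dirichlet condition alone, they are the sets of logarithmic capacity zero. With the Wiener condition alone, the answer depends on arithmetic: on a computable Cantor set of constant ratio $1/\theta$, every weakly computable constant occurs if $\theta$ is a Pisot number, and only computable constants occur otherwise. Under all three conditions, a semi-computable value can be taken at infinitely many computable times if and only if it is not Martin-Löf random.

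***Index Terms*—**Differential-algebraic equations, Turing computability, algorithmic randomness, Pisot numbers

## I. Introduction

We consider *linear differential-algebraic equations (LDAEs)*

$$
(\mathbf E\mathbf x)'(t)=\mathbf A\mathbf x(t)+\mathbf u(t),\quad t\in\mathbb T=[0,1],\qquad \mathbf x(0)=\mathbf x_0. \tag{1}
$$

Such equations describe electrical networks and other constrained systems [2]. Throughout, $\mathbf E,\mathbf A\in\mathbb R^{n\times n}$ and $\mathbf x_0\in\mathbb R^n$ have computable entries, and the pair $(\mathbf E,\mathbf A)$ is regular, that is, $\det(\lambda\mathbf E-\mathbf A)\not\equiv0$. A *solution* is a continuous $\mathbf x$ such that $\mathbf E\mathbf x$ is continuously differentiable and (1) holds. The input $\mathbf u$ is *admissible* if a solution exists, and the solution is then unique. Any other computable time interval reduces to $[0,1]$ by scaling.

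Let (1) have index $m\ge2$. Boche, Pohl, Poor, and Fitzek [1] constructed a computable admissible input for which $\mathbf x(1/2)$ is not computable. Their construction inserts an arbitrary weakly computable number at this time. Moreover, every entry $f$ of $\mathbf u^{(m-1)}$ satisfies three regularity conditions:

- **(AC)** $f$ is absolutely continuous.
- **(W)** $f$ belongs to the Wiener algebra.
- **(D)** $f$ is computable in the space $H^{1/2}$ of functions of finite Dirichlet energy.

At every other computable time, the solution in [1] has a computable value. A small rational shift of the sampling time therefore removes the effect. Suppose instead that the sampling time is only known to lie in a set $F$. If one number $\alpha$ is present in the solution throughout $F$, then no choice of time in $F$ and no averaging over $F$ removes it. This leads to the following

**Question 1:** *For which sets $F$ can a component of the solution equal $\alpha+h$ on $F$, where $\alpha$ is an arbitrary weakly computable number and $h$ is a computable function?*

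We answer this question for all non-empty effectively closed $F\subset(0,1)$ and all non-empty combinations of the three conditions (Theorem 4).

*a) Absolute continuity:* Whenever (AC) is imposed, exactly the finite sets qualify. The obstruction is the algorithmic randomness of $\alpha$. A random value occurs at only finitely many computable times. In contrast, each non-random semi-computable value can be held on a suitable perfect set, with all three conditions in force (Theorem 5).

*b) Dirichlet energy:* Under (D) alone, exactly the sets of logarithmic capacity zero qualify.

*c) Wiener algebra:* Under (W), with or without (D), the criterion concerns the Fourier coefficients of measures on $F$. Under (W) alone, a computable Cantor set of ratio $1/\theta$ qualifies exactly when $\theta$ is a Pisot number (Theorem 6). For example, a component can equal Chaitin's number $\Omega$ on a whole Cantor set of ratio $1/3$ or $\sqrt2-1$. For the ratios $2/5$ and $1/\pi$, only computable constants occur.

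Non-computable derivatives go back to Myhill [3], see also [4], and Pour-El and Zhong [5] constructed nowhere computable solutions of the wave equation. Randomness has been related to differentiability [6] and to Fourier series [7], [8]. Those papers concern the randomness of the point of evaluation, whereas here it is the randomness of the value that matters. We are not aware of earlier work on Question 1.

Several of our tools are taken from other work. The construction of $\alpha$ by a series of highly oscillating functions follows [1]. The role of Pisot numbers for Cantor sets was discovered in the uniqueness theory of trigonometric series by Salem and Zygmund [9], [10], and we use their arguments. Conditions like our criterion for (W) go back to Piatetski-Shapiro, see [11], [12]. Sets of capacity zero are the classical exceptional sets and interpolation sets for the Dirichlet space [13], [14]. Randomness enters through a theorem of Barmpalias and Lewis-Pye [15], in the form given by Miller [16].

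Sections II and III fix the notation and the tools from computability analysis. Section IV reduces Question 1 to a problem about one scalar function. Section V states the main results, and Section VI shows how (W) and (D) interact. The longer proofs are collected in Section VII.

## II. General Notation

Functions and measures are real-valued, and measures are finite and may be signed. We write $\|\mu\|$ for the total variation of $\mu$, and $y_+=\max(y,0)$. The letter $C$ denotes positive constants that may change from line to line.

Fourier coefficients are given by $\hat f(k)=\int_0^1f(t)e^{-2\pi ikt}\,dt$ and $\hat\mu(k)=\int e^{-2\pi ikt}\,d\mu(t)$. The partial Fourier sum over $|k|\le N$ is denoted by $f_N$. With the weights $w_\pm(k)=(1+|k|)^{\pm1}$, we set

$$
\|f\|_{\mathcal A}=\sum_{k\in\mathbb Z}|\hat f(k)|,\qquad \|f\|_\pm^2=\sum_{k\in\mathbb Z}w_\pm(k)|\hat f(k)|^2 .
$$

The *Wiener algebra* $\mathcal A$ consists of the continuous $f$ with $\|f\|_{\mathcal A}<\infty$, and $\|\cdot\|_+$ is the norm of $H^{1/2}$. Both norms are equivalent to those in [1].

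For $\varphi\in\mathcal A$ we have $\int\varphi\,d\mu=\sum_k\hat\varphi(k)\hat\mu(-k)$. Splitting this sum and using the Cauchy–Schwarz inequality gives, for every $\varepsilon>0$,

$$
\Big|\int\varphi\,d\mu\Big|\le\varepsilon\|\varphi\|_{\mathcal A}+\|\mu\|\Big(\sum_{k:\,|\hat\mu(k)|>\varepsilon}\frac1{w_\pm(k)}\Big)^{1/2}\|\varphi\|_\pm. \tag{2}
$$

We use two classical facts [13]. First, by Douglas' formula, $\|f\|_+^2$ is comparable to

$$
\|f\|_2^2+\int_0^1\!\!\int_0^1\frac{|f(s)-f(t)|^2}{\sin^2\pi(s-t)}\,ds\,dt .
$$

Hence multiplication by a periodic Lipschitz function is bounded on $H^{1/2}$, and $\|\min(1,f_+)\|_+\le C\|f\|_+$.

Second, a probability measure $\mu$ on a compact $F\subset(0,1)$ has finite *energy* $\iint\log(1/|s-t|)\,d\mu(s)\,d\mu(t)$ if and only if $\sum_k|\hat\mu(k)|^2/(1+|k|)<\infty$. The set $F$ has *logarithmic capacity zero* if it carries no probability measure of finite energy.

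## III. Computability Analysis

### A. Classes of numbers

As in [1], $\mathbb R_c$ is the field of computable numbers. The class $\Sigma_1$ of *left-computable* numbers consists of the limits of non-decreasing computable sequences of rationals. A number $\alpha$ is *semi-computable* if $\alpha$ or $-\alpha$ lies in $\Sigma_1$.

The class $\mathbf C_2=\Sigma_1-\Sigma_1$ of *weakly computable* numbers consists of the sums

$$
\alpha=\sum_s d_s,\qquad \{d_s\}\subset\mathbb Q\ \text{computable},\qquad \sum_s|d_s|<\infty, \tag{3}
$$

see [17]. The limits of arbitrary convergent computable sequences form the larger class $\Delta_2$.

A number is *(Martin-Löf) random* if it lies in no intersection $\bigcap_{k\ge1}U_k$ of the following kind: $U_k$ has Lebesgue measure at most $4^{-k}$ and is the union of a sequence of rational open intervals that is computable uniformly in $k$. Chaitin's $\Omega$ is random and left-computable. The sum of $2^{-k}$ over the halting set is left-computable, but neither computable nor random.

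**Proposition 1 ([15], [16]):** *There is a $\mathbb Q$-linear map $\partial:\mathbf C_2\to\mathbb R$ such that $\partial\alpha\ge0$ for $\alpha\in\Sigma_1$, and $\partial\alpha=0$ if and only if $\alpha$ is not random.*

Explicitly, $\partial\alpha=\lim_s(\alpha-\alpha_s)/(\Omega-\Omega_s)$, where $\alpha_s$ are the partial sums in (3) and $\Omega_s$ is a computable sequence increasing to $\Omega$. So $|\partial\alpha|$ measures how slowly $\alpha$ is approximated in comparison with $\Omega$.

We call $R_N=\rho-\rho_N$ a *remainder sequence of $\rho$* if $\{\rho_N\}$ is computable, $\rho_N<\rho$, and $\rho_N\to\rho$. In this case $\rho\in\Sigma_1$.

**Lemma 2:** *Let $R_N$ be a remainder sequence of $\rho$, let $\{a_N\}$ be computable, and let $\varepsilon>0$ be rational. If $|\alpha-a_N|\le\varepsilon R_N$ for all large $N$, then $\alpha\in\mathbf C_2$ and $|\partial\alpha|\le\varepsilon\,\partial\rho$.*

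*Proof:* The computable sequences $\varepsilon\rho_N\pm a_N$ converge to $\varepsilon\rho\pm\alpha$ and eventually do not exceed their limits. Thus $\varepsilon\rho\pm\alpha\in\Sigma_1$. This gives $\alpha\in\mathbf C_2$ and $\varepsilon\,\partial\rho\pm\partial\alpha\ge0$. ∎

### B. Computable functions and closed sets

We write $\mathcal C_c$ for the computable continuous functions on $\mathbb T$ [4], and $\mathcal C_c'$ for the continuous $f$ whose primitive $\int_0^tf$ lies in $\mathcal C_c$. A function is *computable in a norm* if a computable sequence of trigonometric polynomials with rational coefficients converges to it effectively in that norm. Condition (D) means computability in $\|\cdot\|_+$.

A compact set $F$ is *effectively closed* if its complement is the union of a computable sequence of rational open intervals. We call a condition *verifiable* if some algorithm halts exactly when the condition holds. Rational data satisfying finitely many verifiable conditions can be found by exhaustive search, provided that such data exist.

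The following facts will be used repeatedly.

**(F1)** *For continuous $f$, the following are equivalent: $f\in\mathcal C_c'$; the sequence $\{\hat f(k)\}$ is computable; $f$ is computable in $\|\cdot\|_-$.* Integration by parts computes the coefficients from the primitive. Conversely, the termwise integrated Fourier series has tails bounded by $\|f\|_2/\sqrt N$. The same bound holds for $\|f-f_N\|_-$.

**(F2)** *A computable sequence of periodic functions in $\mathcal C_c$ with computable Lipschitz bounds is computable in $\|\cdot\|_{\mathcal A}$ and in $\|\cdot\|_\pm$.* This follows from the resulting bound on $\sum_k k^2|\hat f(k)|^2$. In particular, multiplication by a computable periodic Lipschitz function preserves each of (AC), (W), and (D).

**(F3)** *For effectively closed $F$, the condition $\max_Fg<r$ is verifiable, uniformly in $g\in\mathcal C_c$ and $r\in\mathbb R_c$. So is the condition that a closed rational interval misses $F$.* Both follow by compactness.

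## IV. Singular LDAEs

### A. Canonical form and solution

There are invertible matrices $\mathbf P,\mathbf Q$ such that

$$
\mathbf P^{-1}\mathbf E\mathbf Q=\operatorname{diag}(\mathbf I,\mathbf N),\qquad \mathbf P^{-1}\mathbf A\mathbf Q=\operatorname{diag}(\mathbf J,\mathbf I),
$$

where $\mathbf N$ is nilpotent. We do not require $\mathbf J$ to be in Jordan form. This decomposition needs only linear algebra over the field of the entries [18], so all matrices can be taken with entries in $\mathbb R_c$. The *index* $m$ of (1) is the index of nilpotency of $\mathbf N$.

Write $\mathbf Q^{-1}\mathbf x=(\mathbf x_a,\mathbf x_b)$ and $\mathbf P^{-1}\mathbf u=(\mathbf u_a,\mathbf u_b)$. For admissible $\mathbf u\in\mathcal C^{m-1}$, one has [1], [2]

$$
\mathbf x_a'=\mathbf J\mathbf x_a+\mathbf u_a,\qquad \mathbf x_b=-\sum_{k=0}^{m-1}\mathbf N^k\mathbf u_b^{(k)}. \tag{4}
$$

*Remark:* If $m=1$ and $\mathbf u$ is computable, then (4) shows that $\mathbf x$ is computable. Hence [1, Theorem 10], which is stated for all $m\ge1$, requires $m\ge2$. We assume $m\ge2$ from now on.

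### B. Reduction to a scalar function

Let $\mathcal R$ be a non-empty subset of $\{\mathrm{AC},\mathrm W,\mathrm D\}$. An *$\mathcal R$-input* is an admissible input with entries in $\mathcal C_c\cap\mathcal C^{m-1}$ such that all entries of $\mathbf u^{(m-1)}$ satisfy the conditions in $\mathcal R$.

**Lemma 3:** *Let (1) have index $m\ge2$.*

1. *For every $\mathcal R$-input, each component of the solution has the form $f+h$, where $f\in\mathcal C_c'$ satisfies $\mathcal R$ and $h\in\mathcal C_c$.*
2. *There is an index $j$ with the following property. For every compact $F\subset(0,1)$ and every $f\in\mathcal C_c'$ satisfying $\mathcal R$, some $\mathcal R$-input gives $x_j=f$ on $F$.*

*Proof:* 1) A computable $\mathcal C^2$-function has a computable derivative [4]. So $\mathbf u^{(k)}$ is computable for $k\le m-2$. The function $\mathbf x_a$ is computable by variation of constants. The only remaining term in (4) is the one with $k=m-1$, and it gives $f$.

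2) Choose a rational vector $\mathbf b$ with $\mathbf N^{m-1}\mathbf b\ne\mathbf 0$, and put $\mathbf q_i=\mathbf Q(\mathbf 0,\mathbf N^i\mathbf b)$. Then $\mathbf E\mathbf q_i=\mathbf A\mathbf q_{i+1}$ and $\mathbf q_m=\mathbf 0$. Consequently, for every scalar $v\in\mathcal C^{m-1}$ that vanishes near $0$,

$$
\mathbf x=\mathbf x_0+\sum_{i=0}^{m-1}\mathbf q_iv^{(i)}\qquad\text{solves (1) with}\qquad\mathbf u=-\mathbf A\mathbf x_0-\mathbf A\mathbf q_0v .
$$

Choose $j$ such that the $j$-th entries $c_i$ of the vectors $\mathbf q_i$ satisfy $c_{m-1}\ne0$. Let $\chi\in\mathcal C^m$ be a piecewise polynomial with rational data that equals $1$ near $F$ and vanishes near $0$ and $1$. Let $y$ solve

$$
\sum_{i=0}^{m-1}c_iy^{(i)}=\chi\cdot(f-x_{0,j})
$$

with zero initial data, and set $v=\chi y$. Then $x_j=f$ on $F$.

The right-hand side above has a computable primitive $\Phi$, by integration by parts. The vector $\mathbf y=(y,\dots,y^{(m-2)})$ solves a system $\mathbf y'=\mathbf B\mathbf y+\mathbf c\,\Phi'$ with computable constant coefficients. So $\mathbf z=\mathbf y-\mathbf c\,\Phi$ solves $\mathbf z'=\mathbf B\mathbf z+\mathbf B\mathbf c\,\Phi$. It follows that $\mathbf z$, $\mathbf y$, and $v$ are computable.

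Finally, Leibniz' rule gives $v^{(m-1)}=\chi^2f/c_{m-1}+r$, where $r\in\mathcal C_c\cap\mathcal C^1$ vanishes near $0$ and $1$. By (F2), $v^{(m-1)}$ satisfies $\mathcal R$. ∎

## V. Non-Computable Values on Sets of Times

Throughout this section, (1) is a fixed LDAE of index $m\ge2$, with a regular matrix pair and computable $\mathbf E$, $\mathbf A$, $\mathbf x_0$.

**Definition 1 (Persistent values):** *A number $\alpha$ persists on $F$ under $\mathcal R$ if there are an $\mathcal R$-input, a component $x_j$ of the solution, and a function $h\in\mathcal C_c$ such that*

$$
x_j(t)=\alpha+h(t)\qquad\text{for all }t\in F .
$$

*The set of these numbers is denoted by $\mathcal P_{\mathcal R}(F)$. If $h=0$ is possible, we say that $\alpha$ can be held on $F$.*

If $\alpha$ persists, then computing $x_j(t)$ from a given $t\in F$ is equivalent to computing $\alpha$. The constant solution shows that $\mathbb R_c\subset\mathcal P_{\mathcal R}(F)$. In this notation, the construction of [1] gives $\mathbf C_2\subset\mathcal P_{\mathrm{AC,W,D}}(\{1/2\})$.

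### A. General sets of times

For a measure $\mu$, we define

$$
L_{\mathrm W}(\mu)=\limsup_{k\to\infty}|\hat\mu(k)|,\qquad
L_{\mathrm{W,D}}(\mu)=\inf\Big\{\varepsilon>0:\sum_{k\ge1,\ |\hat\mu(k)|>\varepsilon}\frac1k<\infty\Big\}.
$$

For these two choices of $\mathcal R$, let $\eta_{\mathcal R}(F)$ be the infimum of $L_{\mathcal R}(\mu)$ over all signed measures $\mu$ on $F$ with $\mu(F)=1$.

**Theorem 4:** *Let $F\subset(0,1)$ be non-empty and effectively closed.*

1. *Let $\mathrm{AC}\in\mathcal R$. If $F$ is finite, then $\mathcal P_{\mathcal R}(F)=\mathbf C_2$, and all these numbers can be held on $F$. Otherwise, $\mathcal P_{\mathcal R}(F)$ contains only non-random elements of $\mathbf C_2$.*
2. *If $F$ has logarithmic capacity zero, then $\mathcal P_{\mathrm D}(F)=\Delta_2$, and all these numbers can be held on $F$. Otherwise, $\mathcal P_{\mathrm D}(F)=\mathbb R_c$.*
3. *Let $\mathcal R=\{\mathrm W\}$ or $\mathcal R=\{\mathrm W,\mathrm D\}$. If $\eta_{\mathcal R}(F)>0$, then $\mathcal P_{\mathcal R}(F)=\mathbf C_2$. Otherwise, $\mathcal P_{\mathcal R}(F)$ contains only non-random elements of $\mathbf C_2$.*

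This covers all seven choices of $\mathcal R$. In each case, all weakly computable numbers persist if and only if $\Omega$ does, and the criterion on $F$ makes no reference to computability.

### B. Absolute continuity and random values

The next theorem refines the first case, which contains the inputs of [1].

**Theorem 5:**

1. *For every AC-input, each component $x_j$ has weakly computable values at all computable times, and*
$$
\sum_{t\in\mathbb T\cap\mathbb R_c}\big|\partial\big(x_j(t)\big)\big|<\infty .
$$
2. *Every non-random semi-computable number can be held, under all three conditions, on some perfect effectively closed set that contains infinitely many rational times.*

*Consequently, under all three conditions, a component can take a semi-computable value $\alpha$ at infinitely many computable times if and only if $\alpha$ is not random.*

### C. Cantor sets of constant ratio

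For $\theta>2$, the Cantor set of ratio $1/\theta$ is

$$
K_\theta=\Big\{\sum_{i\ge1}\epsilon_i\theta^{-i}:\epsilon_i\in\{0,1\}\Big\}.
$$

A *Pisot number* is a real algebraic integer greater than $1$ whose other conjugates all have modulus less than $1$. For a set described by digits $\epsilon_i$, the *natural measure* is the distribution obtained from independent fair digits. Integrals of computable continuous functions against the natural measures in this paper are uniformly computable.

**Theorem 6:** *Let $\theta>2$, $\ell>0$, and $\tau$ be computable, and suppose that $F=\tau+\ell K_\theta\subset(0,1)$. Let $\mu$ be the natural measure on $F$.*

1. *If $\theta$ is a Pisot number, then every $\alpha\in\mathbf C_2$ can be held on $F$ by a W-input.*
2. *If $\theta$ is not a Pisot number, then $\int\mathbf x\,d\mu$ is computable for every W-input. In particular, $\mathcal P_{\mathrm W}(F)=\mathbb R_c$.*

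### D. Discussion

Theorem 6 can be read as a statement about a random sampling time with distribution $\mu$. In the Pisot case, every possible sample can equal the same non-computable number. In all other cases, the expected sample is computable for every W-input.

Persistence requires one constant for the whole set $F$. Theorem 4 therefore does not bound the number of times at which different non-computable values occur. Also, when the criterion in Part 1 or Part 3 fails, we do not describe $\mathcal P_{\mathcal R}(F)$ completely. Theorem 5 shows that it can lie strictly between $\mathbb R_c$ and $\mathbf C_2$.

## VI. Extensions and Further Discussions

One might expect that a number persists under (W) and (D) together whenever it persists under each of them. This fails for an explicit set.

**Proposition 7:** *Let $m\ge2$, $n_j=2^{3^j}$, and $F=\{\frac12+\sum_{j\ge1}\epsilon_j/n_j:\epsilon_j\in\{0,1\}\}$. Then*

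$$
\mathcal P_{\mathrm W}(F)=\mathbf C_2,\qquad \mathcal P_{\mathrm D}(F)=\Delta_2,\qquad \mathcal P_{\mathrm{W,D}}(F)=\mathbb R_c .
$$

*Proof:* The functions $e^{2\pi in_jt}$ tend to $1$ uniformly on $F$, so $\eta_{\mathrm W}(F)\ge1$. Moreover, $F$ splits into $2^j$ pieces of diameter at most $1/n_j$. Hence every probability measure on $F$ has energy at least $2^{-j}\log n_j=(3/2)^j\log2$ for all $j$. So $F$ has capacity zero, and Theorem 4 gives the first two identities.

The natural measure $\mu$ satisfies $|\hat\mu(k)|=\prod_j|\cos(\pi k/n_j)|$. The function $\cos^6(\pi y)$ is a trigonometric polynomial of degree $3$ with mean $5/16$. All ratios $n_i/n_{i-1}$ are integers of size at least $8$, where we put $n_0=1$. Therefore a sum $\sum_{i=1}^ja_i/n_i$ with integers $|a_i|\le3$ is an integer only if all $a_i$ vanish. It follows that the $n_j$-periodic sequence $k\mapsto\prod_{i=1}^j\cos^6(\pi k/n_i)$ has mean $(5/16)^j$. Summing over periods yields

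$$
\sum_{n_j\le k<n_{j+1}}\frac{|\hat\mu(k)|^6}{k}\le\Big(\frac5{16}\Big)^j\Big(1+\log\frac{n_{j+1}}{n_j}\Big)\le2\Big(\frac{15}{16}\Big)^j .
$$

Thus $\sum_{k:\,|\hat\mu(k)|>\varepsilon}1/w_+(k)\le C\varepsilon^{-6}$. If $f$ satisfies (W) and (D), then (2) gives

$$
\Big|\int(f-f_N)\,d\mu\Big|\le\varepsilon\|f\|_{\mathcal A}+C\varepsilon^{-3}\|f-f_N\|_+ .
$$

Choosing first $\varepsilon$ and then $N$, we can compute $\int f\,d\mu$ to any precision. If $f=\alpha+h$ on $F$ with $h\in\mathcal C_c$, then $\alpha=\int(f-h)\,d\mu$ is computable. Lemma 3 gives the third identity. ∎

*Remark:* The criterion for $\{\mathrm W,\mathrm D\}$ does admit perfect sets. Define $F$ as above, but with $n_1=8$ and $n_{j+1}=2^{n_j^2}$. Along the frequencies $k=pn_j$, $1\le p\le2^{n_j}$, the functions $e^{2\pi ikt}$ tend to $1$ uniformly on $F$. Each $j$ contributes at least $\log2$ to $\sum1/k$, so $\eta_{\mathrm{W,D}}(F)\ge1$.

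## VII. Proofs of Theorems 4–6

By Lemma 3, $\alpha\in\mathcal P_{\mathcal R}(F)$ if and only if

$$
f=\alpha+h\ \text{ on }F\quad\text{for some }f\in\mathcal C_c'\text{ satisfying }\mathcal R\text{ and some }h\in\mathcal C_c . \tag{5}
$$

If (5) holds with $h=0$, then $\alpha$ can be held on $F$. Subsections A and B prove Parts 3 and 2 of Theorem 4. Subsections C and D prove Part 1 together with Theorem 5. Subsection E proves Theorem 6.

### A. The Wiener condition

Let $w=w_-$ if $\mathcal R=\{\mathrm W\}$, and $w=w_+$ if $\mathcal R=\{\mathrm W,\mathrm D\}$. Write $\|\cdot\|_w$ for the corresponding norm. By (F1), the functions $f$ allowed in (5) are exactly the elements of $\mathcal A$ that are computable in $\|\cdot\|_w$. In both cases,

$$
L_{\mathcal R}(\mu)=\inf\Big\{\varepsilon>0:\sum_{k:\,|\hat\mu(k)|>\varepsilon}\frac1{w(k)}<\infty\Big\}.
$$

*1) Construction.* Let $\eta_{\mathcal R}(F)>0$, and fix an integer $M>1/\eta_{\mathcal R}(F)$. For $\delta>0$, let $B_\delta$ be the convex set of trigonometric polynomials $g$ with $\|g\|_{\mathcal A}\le M$ and $\|g\|_w\le\delta$. We claim that the constant $1$ is a uniform limit on $F$ of elements of $B_\delta$.

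Otherwise, the Hahn–Banach theorem gives a measure $\mu$ on $F$ with $\sup_{g\in B_\delta}\int g\,d\mu<\mu(F)$. Since $0\in B_\delta$, we may normalize $\mu(F)=1$. Then $L_{\mathcal R}(\mu)>1/M$. So there are finite sets $\Lambda$ of positive integers on which $|\hat\mu|>1/M$ and for which $S=\sum_{k\in\Lambda}1/w(k)$ is arbitrarily large.

Choose phases $\phi_k$ with $\int\cos(2\pi kt+\phi_k)\,d\mu=|\hat\mu(k)|$, and put

$$
g(t)=\frac MS\sum_{k\in\Lambda}\frac{\cos(2\pi kt+\phi_k)}{w(k)} .
$$

For $w=w_+$, this adapts the polynomials of [1] to the measure $\mu$. We have $\|g\|_{\mathcal A}=M$, $\|g\|_w^2=M^2/(2S)$, and $\int g\,d\mu>1$. For large $S$ this is a contradiction, and the claim follows.

By the claim and (F3), a search yields a computable sequence of rational trigonometric polynomials $g_s$ with

$$
\|g_s\|_{\mathcal A}<M+1,\qquad\|g_s\|_w<2^{-s},\qquad\max_F|g_s-1|<2^{-s}.
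$$

Given $\alpha$ as in (3), set

$$
f=\sum_sd_sg_s,\qquad h=\sum_sd_s\max\big(-2^{-s},\min(2^{-s},g_s-1)\big).
$$

The first series converges in $\mathcal A$, and it converges effectively in $\|\cdot\|_w$. The second converges effectively and uniformly on $\mathbb T$. Since $f=\alpha+h$ on $F$, we obtain (5).

*2) Obstruction.* Suppose that (5) holds. Choose a computable sequence of rationals $\delta_N\to0$ with $\|f-f_N\|_w<\delta_N$. Then

$$
R_N=\|f-f_N\|_{\mathcal A}+\sqrt{\delta_N}=\|f\|_{\mathcal A}-\big(\|f_N\|_{\mathcal A}-\sqrt{\delta_N}\big)
$$

is a remainder sequence of $\rho=\|f\|_{\mathcal A}$. For each $N$, search for a rational $a_N$ and a rational trigonometric polynomial $g$ with

$$
\|g\|_{\mathcal A}<R_N,\qquad\|g\|_w<\delta_N,\qquad\max_F|f_N+g-h-a_N|<\delta_N .
$$

These conditions are verifiable, the first one because $\rho\in\Sigma_1$. They hold if $a_N$ is close to $\alpha$ and $g$ is close to $f_{N'}-f_N$ for a large $N'$. So the search succeeds, and $\{a_N\}$ is computable.

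Now let $\mu$ be any measure on $F$ with $\mu(F)=1$, and let $\varepsilon>L_{\mathcal R}(\mu)$ be rational. The search did not use $\mu$, so $\mu$ need not be computable. On $F$ we have

$$
\alpha-a_N=(f-f_N-g)+(f_N+g-h-a_N).
$$

We integrate this identity and apply (2) to the first bracket. With a constant $C$ that depends on $\mu$ and $\varepsilon$, this gives

$$
|\alpha-a_N|\le2\varepsilon R_N+C\delta_N\le3\varepsilon R_N\qquad\text{for all large }N.
$$

Lemma 2 shows that $\alpha\in\mathbf C_2$ and $|\partial\alpha|\le3\varepsilon\,\partial\rho$. Taking the infimum over $\mu$ and $\varepsilon$ yields $|\partial\alpha|\le3\eta_{\mathcal R}(F)\,\partial\rho$. If $\eta_{\mathcal R}(F)=0$, then $\alpha$ is not random. ∎

### B. The Dirichlet condition

*1) Capacity zero.* We first show that, for every $\delta>0$, some trigonometric polynomial $p$ satisfies $\|p\|_+<\delta$ and $p>1$ on $F$. Otherwise, we can separate the restrictions of all $p$ with $\|p\|_+<\delta$ from the open convex set $\{\varphi\in\mathcal C(F):\varphi>1\}$. The separating functional is bounded below on this set, so it is positive. After normalization, it is a probability measure $\mu$ with $\int p\,d\mu\le1$ whenever $\|p\|_+<\delta$. By duality, $\sum_k|\hat\mu(k)|^2/(1+|k|)\le\delta^{-2}$. This is impossible, because $F$ has capacity zero.

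Put $g_0=1$. Given $g_{s-1}$, search for a rational trigonometric polynomial $p$ with $p>1$ on $F$ such that

$$
g_s=g_{s-1}\cdot\min(1,p_+)\qquad\text{satisfies}\qquad\|g_s\|_+<2^{-s}.
$$

Such a $p$ exists by Section II, because $g_{s-1}$ is Lipschitz. The conditions are verifiable by (F2) and (F3). We obtain $1\ge g_1\ge g_2\ge\dots\ge0$ with $g_s=1$ on $F$.

Every $\alpha\in\Delta_2$ is the sum of a convergent series $\sum_{s\ge1}d_s$ with a computable sequence of rationals $d_s$. By Abel's test, $f=\sum_sd_sg_s$ converges uniformly. It also converges effectively in $\|\cdot\|_+$, because $\{d_s\}$ is bounded. So (5) holds with $h=0$.

Conversely, suppose that (5) holds. The point $\min F$ is left-computable, so it is the limit of a computable sequence of rationals $t_N$. Hence

$$
\alpha=\lim_{N\to\infty}\Big(N\int_{t_N}^{t_N+1/N}f(t)\,dt-h(t_N)\Big)\in\Delta_2 .
$$

*2) Positive capacity.* Let $\mu$ be a probability measure of finite energy on $F$. The Fejér means of a continuous $\varphi\in H^{1/2}$ converge to $\varphi$ uniformly on $F$ and in $\|\cdot\|_+$. Therefore $|\int\varphi\,d\mu|\le C\|\varphi\|_+$.

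Suppose that (5) holds. For each $N$, search for a rational $a_N$ and a rational trigonometric polynomial $g$ with

$$
\|f-g\|_+<2^{-N},\qquad\max_F|g-h-a_N|<2^{-N}.
$$

The Fejér means of $f$ show that the search succeeds. Integration against $\mu$ gives $|\alpha-a_N|\le(C+1)2^{-N}$, so $\alpha\in\mathbb R_c$. ∎

### C. Obstructions under absolute continuity

Let $f\in\mathcal C_c'$ have finite total variation $V$. For $N\ge2$, let $\bar f_i$ be the mean of $f$ on the cell $I_i=[(i-1)/N,\,i/N]$. Define

$$
V_N=\sum_{i<N}|\bar f_{i+1}-\bar f_i|,\qquad\delta_N=\max_{i<N}|\bar f_{i+1}-\bar f_i|,\qquad e_i=\max_{I_i}|f-\bar f_i| .
$$

The sequences $V_N$ and $\delta_N$ are computable, and $\delta_N\to0$.

Choose $\xi_i$ in the interior of $I_i$ with $f(\xi_i)=\bar f_i$. For $1\le i<N$, let $X_i\ge0$ be the variation of $f$ on $[\xi_i,\xi_{i+1}]$ minus $|\bar f_{i+1}-\bar f_i|$. Let $X_0$ and $X_N$ be the variations on $[0,\xi_1]$ and $[\xi_N,1]$. Then $\sum_iX_i=V-V_N$ and $e_i\le\delta_N+X_{i-1}+X_i$. Consequently $V_N\le V$ and

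$$
\sum_{i=1}^N(e_i-\delta_N)_+\le2(V-V_N). \tag{6}
$$

The step functions with values $\bar f_i$ converge uniformly to $f$. Since the variation is lower semicontinuous, $V_N\to V$.

*1) The obstruction in Theorem 4, Part 1.* Suppose that $f=\alpha+h$ on $F$ with $h\in\mathcal C_c$. Let $\operatorname{osc}_{I}h=\max_Ih-\min_Ih$, and put

$$
\gamma_N=\delta_N+\frac1N+\max_i\operatorname{osc}_{I_i}h,\qquad R_N=2(V-V_N)+\sqrt{\gamma_N},\qquad b_i=\bar f_i-h(i/N).
$$

Then $R_N$ is a remainder sequence of $2V$. Let $G_N$ be the set of those $i$ for which $I_i$ meets $F$. For $i\in G_N$ we have $|b_i-\alpha|\le e_i+\operatorname{osc}_{I_i}h$. So (6) gives

$$
\sum_{i\in G_N}\big(|b_i-\alpha|-\gamma_N\big)_+<R_N. \tag{7}
$$

Search for a rational $a_N$ and an index set $G\supset G_N$ with

$$
\sum_{i\in G}\big(|b_i-a_N|-\gamma_N\big)_+<R_N. \tag{8}
$$

Both requirements are verifiable, the inclusion by (F3). The search succeeds by (7). Adding (7) and (8) gives $|G_N|\,(|\alpha-a_N|-2\gamma_N)\le2R_N$, and therefore

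$$
|\alpha-a_N|\le\Big(\frac2{|G_N|}+2\sqrt{\gamma_N}\Big)R_N .
$$

Since $|G_N|\ge1$, Lemma 2 gives $\alpha\in\mathbf C_2$. If $F$ is infinite, then $|G_N|\to\infty$, and Lemma 2 gives $\partial\alpha=0$.

*2) Theorem 5, Part 1.* By Lemma 3, it suffices to prove the statement for $f$. Define $R_N$ as above with $h=0$. Fix distinct computable times $t_1,\dots,t_J$ and signs $\sigma_1,\dots,\sigma_J\in\{-1,1\}$.

For each $N$, we can compute indices $i(l)$ such that $t_l$ lies in $I_{i(l)}$ or in an adjacent cell. For large $N$, no cell contains two of the times. Then (6) gives

$$
\Big|\sum_l\sigma_lf(t_l)-\sum_l\sigma_l\bar f_{i(l)}\Big|\le2(V-V_N)+2J\delta_N\le R_N\qquad\text{for all large }N.
$$

Lemma 2 with $J=1$ shows that $f(t)\in\mathbf C_2$ for every computable $t$. For general $J$, a suitable choice of signs gives $\sum_l|\partial(f(t_l))|\le\partial(2V)$. This bound does not depend on the times or on their number. ∎

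### D. Constructions under all three conditions

Let $r_s=32^{-s^2}$ for $s\ge0$. For $s\ge1$, let $\psi_s$ be the function of Lemma 8 in the Appendix with $a=2r_s$ and $b=r_{s-1}/4$. Then $\log(b/a)\ge s$. Thus $\psi_s(t)=1$ for $|t|\le2r_s$, $\psi_s(t)=0$ for $|t|\ge r_{s-1}/4$, and

$$
\|\psi_s'\|_1+\|\psi_s\|_{\mathcal A}\le C,\qquad\|\psi_s\|_+\le C/\sqrt s .
$$

Suppose that $g_s$ is a sum of $M_s$ translates of $\psi_s$, with uniformly computable centers, and that $g_s=1$ on $F$. Let $\{d_s\}$ be a computable sequence of rationals with

$$
\sum_sM_s|d_s|<\infty. \tag{9}
$$

Then $f=\sum_sd_sg_s$ converges in $\mathcal A$, and the differentiated series converges in $L^1$. The tail over $s>N$ has $H^{1/2}$-norm at most $C/\sqrt N$. By (F2), $f$ satisfies (AC), (W), and (D). Moreover, $f=\sum_sd_s$ on $F$.

*1) Finite sets.* The points of a finite effectively closed set are computable. For large $s$, the translates of $\psi_s$ centered at these points have disjoint supports. We start the series (3) at such an index. Then (9) holds with $M_s=|F|$. This completes the proof of Theorem 4.

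*2) Theorem 5, Part 2.* After a change of sign, we may assume that $\alpha$ is the limit of a non-decreasing computable sequence of rationals $\alpha_s$, $s\ge0$. Put $d_s=\alpha_s-\alpha_{s-1}$. Since $\alpha$ is not random, it lies in an intersection $\bigcap_kU_k$ as in Section III-A.

Let $k_s$ be the largest $k\le s$ such that the first $s$ intervals of $U_k$ cover $[\alpha_{s-1},\alpha_s]$. If there is no such $k$, put $k_s=0$. The sequence $\{k_s\}$ is computable and tends to infinity. For each $k\ge1$, the increments $d_s$ with $k_s=k$ add up to at most $4^{-k}$. Hence

$$
\sum_s2^{k_s}d_s<\infty. \tag{10}
$$

We now use Dekker's non-deficiency stages [19]. Define

$$
Z=\{s\ge1:k_{s'}>k_s\text{ for all }s'>s\},\qquad F=\Big\{\frac12+\sum_{s\in Z}\epsilon_sr_s:\epsilon_s\in\{0,1\}\Big\}.
$$

The set $Z$ is infinite, because it contains the last index at which any given tail of $\{k_s\}$ attains its minimum. The complement of $Z$ is computably enumerable. Therefore $F$ is perfect and effectively closed, and it contains infinitely many rationals.

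The computable finite sets

$$
Z_s=\{1\le i<s:k_{s'}>k_i\text{ for all }i<s'\le s\}
$$

contain $Z\cap[1,s)$. The numbers $k_i$ with $i\in Z_s$ are distinct and less than $k_s$. So $|Z_s|\le k_s$.

Let $g_s$ be the sum of the translates of $\psi_s$ centered at the points $\frac12+\sum_{i\in Z_s}\epsilon_ir_i$. There are $M_s\le2^{k_s}$ centers. Distinct centers are more than $r_{s-1}/2$ apart, so the supports are disjoint. Every point of $F$ lies within $2r_s$ of a center. Thus $g_s=1$ on $F$, and (9) follows from (10). The function $\alpha_0+\sum_sd_sg_s$ equals $\alpha$ on $F$, as required.

The last assertion of Theorem 5 follows from Parts 1 and 2, because $\partial\alpha\ne0$ for random $\alpha$. ∎

### E. Proof of Theorem 6

*1) The Pisot case.* Take $\boldsymbol\beta\in\mathbb R^d$ and the open set $O$ from Lemma 9 in the Appendix. Let $\varphi$ be a computable smooth function on $\mathbb R^d/\mathbb Z^d$ with support in $O$ and mean $1$. Let $\chi$ be a rational piecewise linear function with support in $(0,1)$ that equals $1$ on $F$. Define

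$$
g_N(t)=\chi(t)\Big[1-\varphi\Big(\theta^N\,\frac{t-\tau}{\ell}\,\boldsymbol\beta\Big)\Big].
$$

By Lemma 9, $g_N=1$ on $F$. Expanding $\varphi$ in its Fourier series gives

$$
g_N(t)=-\sum_{\boldsymbol\nu\in\mathbb Z^d\setminus\{\mathbf 0\}}\hat\varphi(\boldsymbol\nu)\,\chi(t)\,e^{2\pi i\xi_{\boldsymbol\nu,N}(t-\tau)},\qquad\xi_{\boldsymbol\nu,N}=\frac{\theta^N\,\boldsymbol\nu\cdot\boldsymbol\beta}{\ell}.
$$

For real $\xi$, the $k$-th Fourier coefficient of $\chi(t)e^{2\pi i\xi t}$ has modulus at most $C/(1+(k-\xi)^2)$. Hence $\|g_N\|_{\mathcal A}\le C\sum_{\boldsymbol\nu}|\hat\varphi(\boldsymbol\nu)|$, uniformly in $N$.

Since $\boldsymbol\nu\cdot\boldsymbol\beta\ne0$, we have $|\xi_{\boldsymbol\nu,N}|\to\infty$ as $N\to\infty$. By dominated convergence, $\hat g_N(k)\to0$ for each $k$. The frequencies $|k|>K$ contribute at most $\|g_N\|_{\mathcal A}^2/K$ to $\|g_N\|_-^2$. So $\|g_N\|_-\to0$.

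These norms are computable by (F2). We can therefore compute indices $N_s$ with $\|g_{N_s}\|_-<2^{-s}$. For $\alpha$ as in (3), the function $f=\sum_sd_sg_{N_s}$ lies in $\mathcal A$, is computable in $\|\cdot\|_-$, and equals $\alpha$ on $F$. By (F1), it satisfies (5) with $h=0$.

*2) The non-Pisot case.* We make Salem's proof that $\hat\mu(k)\to0$ effective. It rests on Pisot's theorem [9, Ch. I]: if $\theta>1$ and $\sum_{i\ge0}\sin^2(\pi\lambda\theta^i)<\infty$ for some real $\lambda\ne0$, then $\theta$ is a Pisot number.

In our case, the products $\prod_{i=0}^{M-1}|\cos(\pi\lambda\theta^i)|$ therefore decrease to $0$ for every $\lambda\in[1,\theta]$. By Dini's theorem,

$$
\Gamma_M=\max_{1\le\lambda\le\theta}\ \prod_{i=0}^{M-1}|\cos(\pi\lambda\theta^i)|
$$

decreases to $0$ as well. This sequence is computable and monotone, so its convergence is effective.

We have $|\hat\mu(k)|=\prod_{i\ge1}|\cos(\pi k\ell\theta^{-i})|$. If $|k|\ell\ge\theta^M$, write $|k|\ell=\lambda\theta^{M'}$ with $\lambda\in[1,\theta)$ and $M'\ge M$. The first $M'$ factors give $|\hat\mu(k)|\le\Gamma_{M'}\le\Gamma_M$. For $f\in\mathcal A\cap\mathcal C_c'$ and $N\ge\theta^M/\ell$, it follows that

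$$
\Big|\int f\,d\mu-\int f_N\,d\mu\Big|\le\Gamma_M\|f\|_{\mathcal A}.
$$

So $\int f\,d\mu$ is computable, and by Lemma 3 so is $\int\mathbf x\,d\mu$. If (5) holds, then $\alpha=\int(f-h)\,d\mu\in\mathbb R_c$. ∎

## VIII. Conclusions

For computable LDAEs with a regular matrix pair and index at least two, we have characterized the effectively closed sets of interior times on which every weakly computable number persists. Under the three input conditions of [1], the single time of that paper can be enlarged to any finite set of computable interior times, and to no infinite effectively closed set. Non-random semi-computable values can still be held on suitable perfect sets. Without absolute continuity, the limit is given by logarithmic capacity or by the Fourier coefficients of measures. Under the Wiener condition alone, a computable Cantor set of constant ratio $1/\theta$ carries a non-computable constant exactly when $\theta$ is a Pisot number.

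## Appendix

### A. Logarithmic cut-off functions

**Lemma 8:** *Let $0<a<b\le1/4$ and $L=\log(b/a)\ge1$. The function*

$$
\psi(t)=\frac1L\int_a^b\mathbf 1_{[-r,r]}(t)\,\frac{dr}r
$$

*equals $1$ for $|t|\le a$, vanishes for $|t|\ge b$, and has Lipschitz constant $1/(aL)$. Its $1$-periodization satisfies $\|\psi'\|_1=2$, $\|\psi\|_{\mathcal A}\le C$, and $\|\psi\|_+^2\le C/L$, with an absolute constant $C$.*

*Proof:* For $a\le|t|\le b$ we have $\psi(t)=L^{-1}\log(b/|t|)$, so only the last two bounds need proof. We have $\hat\psi(0)=2(b-a)/L\le1/L$. For $k\ge1$,

$$
|\hat\psi(k)|=\frac1{\pi kL}\Big|\int_{2\pi ka}^{2\pi kb}\frac{\sin y}y\,dy\Big|\le\frac{C\kappa_k}{kL},\qquad\kappa_k=\min\Big(kb,\,1,\,\frac1{ka}\Big).
$$

Splitting at $1/b$ and $1/a$ gives $\sum_k\kappa_k^2/k\le\sum_k\kappa_k/k\le L+4\le5L$. Both bounds follow. ∎

### B. The Salem–Zygmund argument

The following statement and its proof are due to Salem and Zygmund [10], see also [9]. We include the argument in the form needed above.

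**Lemma 9:** *Let $\theta>2$ be a Pisot number of degree $d$. There are a vector $\boldsymbol\beta\in\mathbb R^d$ with algebraic, rationally independent entries and a non-empty open set $O\subset\mathbb R^d/\mathbb Z^d$ such that $\theta^Nt\boldsymbol\beta\bmod\mathbb Z^d$ lies outside $O$ for all $N\ge0$ and all $t\in K_\theta$.*

*Proof:* The constants $C_1,C_2$ below depend only on $\theta$. Let $M$ be a positive integer and $\delta=C_1\theta^{-M/d}$. Through its conjugates, $\mathbb Z[\theta]$ embeds as a lattice in a $d$-dimensional real space. For $C_1$ large enough, Minkowski's theorem gives a non-zero $\lambda\in\mathbb Z[\theta]$ with $|\lambda|\le\delta\theta^M$ whose images under the other $d-1$ embeddings have modulus at most $\delta$. Put $\beta_i=\lambda\theta^{i-1}$ for $1\le i\le d$. These numbers are rationally independent.

For $r\ge0$, the trace of $\beta_i\theta^r$ is an integer. Since the other conjugates of $\theta$ have modulus less than $1$, this gives the first of the estimates

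$$
\sum_{r\ge0}\operatorname{dist}(\beta_i\theta^r,\mathbb Z)\le C_2\delta,\qquad\sum_{r<-M}|\beta_i|\theta^r\le C_2\delta .
$$

The second follows from $|\lambda|\le\delta\theta^M$.

For $t\in K_\theta$, the number $\theta^Nt$ is a sum of distinct integer powers of $\theta$. Modulo $\mathbb Z^d$, the point $\theta^Nt\boldsymbol\beta$ therefore lies in a closed cube of side $4C_2\delta$ centered at one of the $2^M$ points $\sum_{r=-M}^{-1}\epsilon_r\theta^r\boldsymbol\beta$. These cubes have total volume at most $(4C_1C_2)^d(2/\theta)^M$, which is less than $1$ for large $M$. We take $O$ to be the complement of their union. ∎
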